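# Limits on Detecting Multiple Replicating Signals when Null p-values May Be Conservative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial conjunction tests search $M$ features for signals that are present in at least $r$ of $n$ studies. The AdaFilter procedures of Wang, Gui, Su, Sabatti and Owen allow null p-values to be conservative, and they overestimate the false discoveries among completely null features by a factor of about $r$. Methods designed for exactly uniform nulls remove this factor. We show that in general no method can remove it and stay valid for conservative nulls. Suppose that p-values are independent and that an explicit condition on signal strength holds at the rejection threshold. Then the usual mixture model has a twin, with monotone densities and exactly the same data distribution, in which a false discovery with $K$ non-null studies is charged at least $r-K$ times. AdaFilter's error estimate is correct for the twin up to an explicit remainder.

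We then determine, to first order, how many discoveries are possible for procedures that control the false discovery proportion for all independent valid p-values. Let $n$ be fixed, let non-null p-values tend to zero fast enough, and let the number of signals grow faster than $\log M$. The answer is that of the Bayes oracle, with the local false discovery rate $\mathbb P(K<r\mid \text{data})$ replaced by $\min\{1,\mathbb E[(r-K)_+\mid\text{data}]\}$. A tuning-free filter with finite-sample error control attains this limit.

## 1. Introduction

A claim of replication should rest on as few assumptions as possible. The studies being compared come from different laboratories and platforms, and often only their p-values are available. We may believe that these p-values are valid without believing that they are exactly uniform under the null. Low counts, discrete tests, one-sided hypotheses and earlier Bonferroni corrections all make null p-values conservative, by amounts that vary from one gene to another.

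The partial conjunction (PC) null [1] says that a feature is non-null in fewer than $r$ of $n$ studies. Wang et al. [14] introduced AdaFilter to test many PC nulls at once. It estimates the number of false discoveries by counting features that have $r-1$ small p-values, and the only marginal assumption it makes is validity. It is often much more powerful than a standard adjustment of the PC p-values. Yet when signals are sparse, its false discovery rate (FDR) stays well below the nominal level. In the sparser simulations of [14], the FDR is $0.06$ at a nominal $0.2$. Methods that assume uniform nulls [4, 7, 8] aim to close such gaps. It is natural to ask whether the gap can be closed under AdaFilter's own assumptions.

In this paper we show that in general it cannot, and we determine how much can be gained. Throughout, all p-values are independent. Performance is measured in the usual mixture model, which has uniform nulls and nonincreasing non-null densities. Write $K$ for the number of non-null studies of a feature, and call $(r-K)_+$ its *shortfall*.

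Our first result holds for every $M$ and every procedure. Under a condition on signal strength at a threshold $t$, a valid procedure must control the FDR with each false discovery below $t$ weighted by its shortfall (Theorem 4.1). This remains true when validity is required only for nondecreasing null densities and nonincreasing non-null densities. Up to an explicit remainder, the weighted rate is what AdaFilter estimates (Theorem 4.3). The loss can be total. In one model with $r=n=20$, an oracle finds every signal at FDR $0.05$, while no procedure valid at that level makes even one discovery with probability above $0.05$.

Our second result drops the condition at the threshold and is asymptotic. It concerns procedures that control the false discovery proportion for all independent valid p-values. For fixed $n$, under a growth condition on the number and strength of the signals, we find the largest possible number of discoveries to first order (Theorem 4.6). It is obtained by ranking features by their posterior expected shortfall, truncated at one. A filtering procedure attains it without knowing the model.

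The mechanism is simple. For $n=r=2$, the completely null features with a small first p-value look exactly like features that are non-null in study 1 only. The same holds for study 2. An analyst who knows that nulls are uniform can tell that these two groups overlap, and can count the overlap once. With conservative nulls the groups may be disjoint, and the data cannot show which is the case.

Section 2 sets up the problem. Section 3 introduces twins and the optimal filter, and Section 4 states the results and relates them to earlier work. Section 5 gives examples and Section 6 concludes. Proofs are in Section S1.

## 2. Multiple testing with valid p-values

### 2.1 Problem setup

Fix $2\le r\le n$, and put $d=n-r+1$ and $[n]=\{1,\dots,n\}$. Feature $j\le M$ has base p-values $P_j=(P_{1j},\dots,P_{nj})$, with order statistics $P_{(1)j}\le\dots\le P_{(n)j}$. We drop $j$ for a generic feature. For $Y\subseteq[n]$, we write $x_Y=(x_i)_{i\in Y}$.

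**Definition 2.1** (Types, scenarios and populations). A *type* consists of a set $c\subseteq[n]$ of non-null studies and laws $\mu_1,\dots,\mu_n$ on $[0,1]$, with $\mu_i[0,x]\le x$ for all $x$ whenever $i\notin c$. A feature of this type has independent p-values with these laws. Its PC null is true if $|c|<r$. The type is *regular* if $\mu_i$ has a nondecreasing density for $i\notin c$, and a nonincreasing, nonuniform density for $i\in c$.

A *scenario* assigns a type to each feature, with all $nM$ p-values independent. A *population* is a distribution from which the $M$ types are drawn independently. Either is regular if its types are.

Scenarios are the setting of Theorems 4.2 and 4.3 of [14]. Regular scenarios form a much smaller class. Their null p-values are uniformly conservative [15] and mirror conservative [5].

A procedure, possibly randomized, makes decisions $\varphi_j\in\{0,1\}$. Let $R=\sum_j\varphi_j$, and let $V$ be the number of true PC nulls rejected. Then $\mathrm{FDP}=V/(R\vee1)$, $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$ and $\mathrm{PFER}=\mathbb E(V)$. The nominal level is $\alpha\in(0,1)$. By conditioning on the types, an error bound that holds in all scenarios also holds in all populations. The same is true within the regular class.

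**Definition 2.2** (Standard model). The non-null set $C$ of a feature equals $c$ with probability $\pi_c$. Null p-values are uniform. Non-null p-values in study $i$ have distribution function $G_i$ and a density $g_i$ on $(0,1]$ that is left-continuous, nonincreasing and nonuniform.

Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to this population. Put $K=|C|$, $\pi_*=\mathbb P(K\ge r)$ and $g_c(x)=\prod_{i\in c}g_i(x_i)$. Define
$$
f=\sum_c\pi_cg_c,\qquad f_0=\sum_{|c|<r}\pi_cg_c,\qquad h=\sum_{|c|<r}(r-|c|)\,\pi_cg_c .
$$
Thus $f$ is the density of $P$, and $\ell=f_0/f$ is the local false discovery rate. The *truncated shortfall* is
$$
\ell^*(x)=\min\{1,h(x)/f(x)\}=\min\big\{1,\ \mathbb E[(r-K)_+\mid P=x]\big\}.
$$
It satisfies $\ell\le\ell^*\le r\ell$. For $|Y|=r$ we also need
$$
\Delta_Y=\sum_{c\subsetneq Y}(r-|c|-1)\,\pi_cg_c ,
$$
which depends only on $x_Y$.

### 2.2 The apparent slack in AdaFilter

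AdaFilter uses the statistics $F_j=dP_{(r-1)j}$ and $S_j=dP_{(r)j}$. The conditional validity lemma [14, Lemma 4.1] states that, for every type with a true PC null and every $\gamma>0$,
$$
\mathbb P(S_j<\gamma)\le\gamma\,\mathbb P(F_j<\gamma). \tag{1}
$$
AdaFilter BH rejects the features with $S_j<\gamma$, for the largest $\gamma\le\alpha$ such that
$$
\gamma\,\#\{j:F_j<\gamma\}\le\alpha\,(\#\{j:S_j<\gamma\}\vee1).
$$
At a fixed $\gamma$, its estimate of the FDP converges as $M\to\infty$ to
$$
\Psi(\gamma)=\gamma\,\mathbb P(F<\gamma)\big/\mathbb P(S<\gamma).
$$

For a feature with $n$ uniform p-values, let $u=\gamma/d\to0$. The left side of (1) is asymptotic to $\binom nr u^r$, and the right side to $r\binom nru^r$. So AdaFilter counts the errors among completely null features $r$ times. These are the most common features when signals are sparse.

## 3. The idea of a twin

Take $n=r=2$ and $\lambda(x)=1\{x\le s\}$ for a small $s$. Then
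$$
1+\lambda(x_1)\lambda(x_2)=\lambda(x_1)+\lambda(x_2)+\{1-\lambda(x_1)\}\{1-\lambda(x_2)\}. \tag{2}
$$
After normalization, both sides are densities of populations. The left side mixes completely null features with replicating signals whose p-values lie in $[0,s]^2$. Half of the features in that square are true signals.

The right side has no replicating signals. Its first two terms are features that are non-null in one study. Its last term is a completely null feature whose p-values are uniform on $(s,1]$. These p-values are valid, and they are within total variation distance $s$ of uniform. No amount of data can distinguish the two populations.

### 3.1 Definition of twins

**Definition 3.1** (Twin). A *twin* of a standard model is a population in which $P$ has the same density $f$. Its *null part* $\nu$ is the sub-density of $P$ on the event that the PC null is true. We write $\tilde\ell=\nu/f$.

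Features are independent and identically distributed. Hence, in a twin, given all p-values and any external randomization, the PC nulls are true independently with probabilities $\tilde\ell(P_j)$. The decisions have the same law in both populations, so
$$
\mathrm{FDR}_{\rm twin}=\mathbb E\left[\frac{\sum_j\varphi_j\tilde\ell(P_j)}{R\vee1}\right],\qquad
\mathrm{PFER}_{\rm twin}=\mathbb E\sum_j\varphi_j\tilde\ell(P_j). \tag{3}
$$
Our lower bounds come from twins with large null parts.

### 3.2 Definition of the staircase filter

For the matching procedure, we extend AdaFilter's count to regions of more general shape. A *staircase* of complexity $L$ in $[0,1]^Y$ is a union of at most $L$ boxes $\prod_{i\in Y}[0,b_i]$ with rational $b_i$. A *design* $D$ of complexity $L$ specifies such a staircase $D_Y$ for each $Y\subseteq[n]$ with $|Y|\in\{r,r+1\}$.

A point $x$ is *covered* if $x_Y\in D_Y$ for some $Y$. Let $N(D)$ be the number of covered features. Define
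$$
w_D(x)=\sum_Y\sum_{i\in Y}\int_0^1 1\{(x_{Y\setminus i},z)\in D_Y\}\,dz ,
$$
where $z$ takes the place of coordinate $i$, and
$$
B(D,L)=\Big(1+\frac2L\Big)\sum_{j=1}^Mw_D(P_j)+3n2^nL(L+2)\log(2M+1).
$$
For $n=r=2$ and $D=[0,\gamma]^2$, the weight $w_D$ equals $\gamma$ on the two arms of AdaFilter's L-shaped filtering region.

**Definition 3.2** (Staircase filter). Find the largest $k\le M$ such that some $L\ge1$ and some design $D$ of complexity $L$ satisfy
$$
B(D,L)+(k-N(D))_+\le\alpha k. \tag{4}
$$
Take the first such pair $(D,L)$ in a fixed enumeration and reject $k$ features, covered ones first. If there is no such $k$, reject nothing.

## 4. Theoretical limits

### 4.1 Lower bounds for finite $M$

Our first construction needs enough signal at the threshold to play the part of the second term in (2).

**Assumption 1** (Signal at the threshold). For a given $t\in(0,1)$, we have $g_i(t)>g_i(1)$ for all $i$, and
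$$
\Delta_Y(t,\dots,t)\le\pi_Y\,g_Y(t,\dots,t)\qquad\text{for all } Y \text{ with } |Y|=r .
$$

For $n=r=2$ the inequality reads $\pi_\emptyset\le\pi_{\{1,2\}}g_1(t)g_2(t)$. In general, the assumption holds for all small $t$ if the $g_i$ are unbounded and $\pi_Y>0$ whenever $|Y|=r$.

**Theorem 4.1.** *Under Assumption 1, the standard model has a regular twin with finitely many types and the following properties. Its null laws in study $i$ are within total variation distance $1/g_i(t)$ of uniform. Its null part satisfies $\nu\ge f_0$ everywhere and $\nu\ge h$ on $\{x_{(r)}\le t\}$. Consequently, for every $M$ and every procedure,*
$$
\mathrm{FDR}_{\rm twin}\ge\mathbb E\left[\frac{\sum_j\varphi_jW_j}{R\vee1}\right],\qquad
\mathrm{PFER}_{\rm twin}\ge\mathbb E\sum_j\varphi_jW_j ,
$$
*where $W_j=(r-K_j)_+$ if $P_{(r)j}\le t$, and $W_j=1\{K_j<r\}$ otherwise.*

If every PC null is completely null, each false discovery below $t$ has weight $r$. This gives the following corollary.

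**Corollary 4.2.** *Suppose that Assumption 1 holds and that $\pi_c=0$ for $0<|c|<r$. Consider a procedure that rejects only features with $P_{(r)j}\le t$ and has FDR at most $\alpha$ in all regular scenarios. Its FDR in the standard model is at most $\alpha/r$. The same statement holds for the PFER.*

Next we compare the twin with AdaFilter's estimate. Let
$$
\tilde\Psi(\gamma)=\int_{\{d\,x_{(r)}<\gamma\}}\nu\ \Big/\ \mathbb P(S<\gamma).
$$
This is the limiting FDP, in the twin, of rejecting all features with $S_j<\gamma$.

**Theorem 4.3.** *Suppose that Assumption 1 holds and that $0<\gamma\le d\,t$. Put $\varepsilon(\gamma)=r\gamma/\min_iG_i(\gamma/d)$. The twin of Theorem 4.1 satisfies*
$$
\Psi(\gamma)-\varepsilon(\gamma)\le\tilde\Psi(\gamma)\le\Psi(\gamma).
$$
*Suppose further that a sequence of procedures rejects $\{j:S_j<\Gamma_M\}$, where $\Gamma_M\to\gamma$ in probability in the standard model. If their largest FDR over regular scenarios is at most $\alpha+o(1)$, then $\Psi(\gamma)\le\alpha+\varepsilon(\gamma)$.*

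The remainder $\varepsilon(\gamma)$ is $rd$ times the ratio of size to power in the weakest study. In the stated range, any threshold that a valid competitor can use is therefore one that AdaFilter's criterion accepts at level $\alpha+\varepsilon(\gamma)$.

If the twin need not be regular, Assumption 1 can be dropped.

**Theorem 4.4.** *Every standard model has a twin whose null part satisfies, for almost all $x$,*
$$
\nu(x)\ge f_0(x)+(1-x_{(r)})\min\{\pi_Yg_Y(x),\ \Delta_Y(x)\},
$$
*where $Y$ indexes the $r$ smallest coordinates of $x$. In particular, if $r=n$, then $\tilde\ell(x)\ge(1-x_{(n)})\,\ell^*(x)$.*

### 4.2 The exact limit when $M\to\infty$

The staircase filter is valid without any mixture model.

**Theorem 4.5.** *For every $M$ and in every scenario, the staircase filter satisfies $\mathbb P(\mathrm{FDP}>\alpha)\le1/M$.*

Now keep $n$ and $r$ fixed and let the standard model depend on $M$.

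**Assumption 2** (Many signals with small p-values). We have $M\pi_*/\log M\to\infty$, and there is a sequence $t=t_M\to0$ such that:

- (a) $\min_iG_i(t)\to1$;
- (b) if $r<n$, then $\pi_c\,t^{\,r+1-|c|}=o(\pi_*)$ for every $c$ with $|c|<r$.

Part (b) says that PC nulls with $r+1$ small p-values are much rarer than signals. PC nulls with $r$ small p-values may be far more common than signals.

For example, let $\pi_*=M^{-\beta}$ with $0<\beta<1$, and let $\pi_c=0$ for $0<|c|<r$. Use one-sided Z-tests with non-null mean $\sqrt{2\rho\log M}$. If $\rho>\beta/(r+1)$, the assumption holds with $t=M^{-\rho'}$ for any $\rho'$ strictly between $\beta/(r+1)$ and $\rho$.

Define the *envelope*
$$
y(a)=\sup\big\{\mathbb E\phi(P):\ 0\le\phi\le1,\ \ \mathbb E[\phi(P)\ell^*(P)]\le a\,\mathbb E\phi(P)\big\}.
$$
With $\ell$ in place of $\ell^*$, this would be the fraction of features rejected by the Bayes oracle [7, 10].

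**Theorem 4.6.** *Suppose that Assumption 2 holds, and fix $0<\delta<\min(\alpha,1-\alpha)$.*

*(a) Consider any sequence of procedures such that, for every $\eta>0$, $\mathbb P(\mathrm{FDP}>\alpha+\eta)\to0$ uniformly over scenarios. In the standard model,*
$$
\mathbb P\big(R/M\ge y(\alpha+\delta)+\delta\pi_*\big)\to0 .
$$

*(b) In the standard model, the staircase filter satisfies*
$$
\mathbb P\big(R/M\ge y(\alpha-\delta)-\delta\pi_*\big)\to1 .
$$

*(c) Suppose that the procedures satisfy only $\mathrm{FDR}\le\alpha+o(1)$ uniformly over scenarios. Then, for every $a\in(\alpha,1)$, in the standard model,*
$$
\limsup_{M\to\infty}\mathbb P\big(R/M\ge y(a)+\delta\pi_*\big)\le\alpha/a .
$$

**Remark 4.1.** The weaker conclusion in (c) reflects a known effect of controlling only an expectation [9]. One may run a procedure at level $a$ with probability $\alpha/a$, and otherwise reject nothing.

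**Remark 4.2.** The purpose of the staircase filter is to prove that the bound is exact. Its additive term is large, and we do not give an efficient algorithm for it.

### 4.3 Scope and discussion of related literature

#### 4.3.1 Comparison with other results

The closest earlier work is the joint mirror procedure of Deng, He and Zhang [5]. For $r=n$, they introduced the FDR weighted by the number of null studies and gave conditions under which their procedure controls it. They present it as a more stringent error measure than the FDR. Theorem 4.1 gives a converse, for all $r$: under Assumption 1, every procedure that controls the ordinary FDR in regular scenarios also controls the weighted rate below the threshold. Our weight $w_D$ adds one bound for each study, as do their estimate and the cross-study selection of Bogomolov and Heller [3], which was extended in [12].

Tran [11] improves AdaFilter Bonferroni with Šidák corrections, and proves optimality among increasing transformations applied jointly to $F_j$ and $S_j$. Liu and Lin [8] prove minimax properties for an estimator of the type I error of threshold regions, in a model with uniform nulls. Theorems 4.1, 4.4 and 4.6 cover all procedures, whatever ranking or estimator they use.

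For a single study, Genovese and Wasserman [6] observed that part of the alternative may be relabeled as null. That ambiguity disappears when the non-null density vanishes at one. The ambiguity in (2) persists in that case, because it comes from the composite null. The proof of Theorem 4.5 uses the symmetrization argument of Vapnik and Chervonenkis [13]. Counting uncovered rejections as errors in (4) is the usual interpolation of simultaneous bounds [2].

#### 4.3.2 What the bounds require

In a twin, the null law within a study varies across features. The bounds do not apply to an analyst who knows the null laws, or who may assume that they are the same for all features. They therefore do not contradict results proved for uniform nulls.

The twin of Theorem 4.4 uses degenerate non-null laws, which [14] allows. We do not claim that the envelope of Theorem 4.6 is exact when validity is required only in regular scenarios. For that class our results are Theorems 4.1 and 4.3.

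## 5. Examples

The numbers in this section are evaluations of closed formulas, and no simulation is involved.

### 5.1 A model in which all power is lost

Let $r=n$, and let non-null p-values be uniform on $(0,s]$ with $s\le1/2$. Take $\pi_{[n]}=\Lambda s^n\pi_\emptyset$ with $\Lambda\ge n-1$, and let all other $\pi_c$ be zero. Rejecting the cube $[0,s]^n$ finds every signal, with FDR at most $1/(1+\Lambda)$.

Assumption 1 holds at $t=s$. The regular twin has $\tilde\ell\ge n/(1+\Lambda)$ on the cube and $\tilde\ell=1$ outside it. By (3), any procedure with FDR at most $\alpha$ in regular scenarios satisfies
$$
\mathbb P(R>0)\le\alpha(1+\Lambda)/n\qquad\text{for every }M .
$$
Taking $n=20$ and $\Lambda=19$ gives the example in the introduction.

AdaFilter is essentially optimal in this family. We have $\Psi(s)=s+n(1-s)/(1+\Lambda)$. So if $n/(1+\Lambda)+s<\alpha$, AdaFilter BH finds every signal with probability tending to one. If $n/(1+\Lambda)>\alpha$, rejecting any positive fraction of the features gives an FDP above $\alpha$ in the twin, in the limit.

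Methods calibrated to uniform nulls can fail badly here. At cutoff $s$, the estimator of [8] is
$$
-\frac1M\sum_{k<n}\Big(\frac{-s}{1-s}\Big)^{n-k}N_k ,
$$
where $N_k$ counts the features with exactly $k$ p-values at most $s$. Its mean is $\pi_\emptyset s^n$, so the estimated FDR of the cube tends to $1/(1+\Lambda)$. Take $\Lambda=n-1$ and $n>1/\alpha$. The method then rejects the cube with probability tending to one, and its FDR in the twin tends to one. The null p-values of the twin are within total variation distance $s$ of uniform, and $s$ can be arbitrarily small.

### 5.2 Two Gaussian studies

Let $n=r=2$, $\pi_{\{1,2\}}=10^{-4}$ and $\pi_\emptyset=1-10^{-4}$. Use one-sided Z-tests with non-null mean $3$. At $t=\gamma=0.001$ we have $g_i(t)\approx118$ and $G_i(t)\approx0.464$, so Assumption 1 holds.

The limiting FDP of this threshold is $0.044$, while AdaFilter estimates it as $\Psi(\gamma)=0.092$. In the twin it is $0.089$. The twin's null p-values are within total variation distance $0.01$ of uniform.

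### 5.3 What can still be gained

Let $n=r=2$, $G_i(x)=\sqrt{x/s}$ on $(0,s]$, and $\pi_{\{1,2\}}=4s^2\pi_\emptyset$, with no other configurations. Measure probability in units of $s^2\pi_\emptyset$. For $z,v\le1$:

- The square $[0,sz]^2$ has null mass $z^2$ and signal mass $4z$.
- The region $\{x\in[0,s]^2:x_1x_2\le s^2v^2\}$ has null mass $v^2(1-2\log v)$ and signal mass $4v(1-\log v)$.

The latter regions are sublevel sets of $\ell$, and $\ell^*=2\ell$ on $[0,s]^2$. Table 1 shows the resulting population values.

| Rule | Discoveries per true signal |
|---|---|
| AdaFilter's criterion $\Psi(\gamma)\le\alpha$ | 0.105 |
| Envelope $y(\alpha)/\pi_*$ | 0.232 |
| Bayes oracle that knows the nulls are uniform | 0.407 |

*Table 1. Population values at $\alpha=0.05$ as $s\to0$.*

In this limit AdaFilter's threshold cannot be raised, but a better ranking more than doubles its discoveries. The remaining distance to the oracle cannot be recovered under the error control required in Theorem 4.6(a).

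## 6. Conclusion

When null p-values are only known to be valid, replicability analysis is governed by the shortfall $(r-K)_+$ instead of the indicator $1\{K<r\}$. Under Assumption 1 this holds in finite samples and with monotone densities, and it accounts for the factor $r$ in AdaFilter's estimate. Under Assumption 2, the truncated shortfall gives the exact first-order limit on discoveries with FDP control.

Within the range of these results, a substantial improvement on AdaFilter's threshold rule needs a different ranking or more information about the null p-values. Two questions remain open: the exact envelope over regular scenarios, and whether a fast procedure attains the envelope found here.

# Supplementary Information

## S1. Proofs

A *down-set* is a set that is closed under decreasing any coordinate.

### S1.1 Proof of Theorem 4.1

We write $f$ as a finite sum of products of nonnegative one-variable functions. After normalization, each nonzero product is a type, and its integral is the weight of that type.

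Put $\lambda_i=\min\{1,g_i/g_i(t)\}$, a function of $x_i$. It is nonincreasing and nonconstant, and it equals one on $(0,t]$. Hence $\lambda_i$ is proportional to a regular non-null density, and $1-\lambda_i$ to a regular null density. The uniform law is a mixture of these two, with weight $\int\lambda_i\le1/g_i(t)$ on the first. All null laws below are uniform or proportional to $1-\lambda_i$, which gives the total variation bound.

Fix $c$ with $e=r-|c|\ge1$, and let $I=[n]\setminus c$. For $A\subseteq I$ put
$$
\lambda_A=\prod_{i\in A}\lambda_i,\qquad q_A=\lambda_A\prod_{i\in I\setminus A}(1-\lambda_i).
$$
The $q_A$ are the outcome probabilities of independent Bernoulli$(\lambda_i)$ trials. Therefore
$$
\sum_Aq_A=1,\qquad \sum_{|A|=k}\lambda_A=\sum_A\binom{|A|}kq_A .
$$
Define
$$
a(m)=1\{m<e-1\}+\binom m{e-1},\qquad b(m)=1+(e-1)\binom me-a(m).
$$
Then $a(m)\ge1$ for all $m$, and $a(m)\ge e$ for $m\ge e$. Also $b(m)=0$ if $m\le e$ or $e=1$. If $m>e\ge2$, then
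$$
\binom m{e-1}=\frac e{m-e+1}\binom me\le(e-1)\binom me ,
$$
so $b(m)\ge0$. Summing $a(|A|)+b(|A|)$ against $q_A$ gives the extension of (2):
$$
1+(e-1)\sum_{|A|=e}\lambda_A=\Big[\sum_{|A|<e-1}q_A+\sum_{|A|=e-1}\lambda_A\Big]+\sum_{|A|>e}b(|A|)\,q_A . \tag{5}
$$
The bracket equals $\sum_Aa(|A|)q_A$.

Multiply (5) by $\pi_cg_c$. Each term on the right becomes a multiple of a regular type with non-null set $c\cup A$. The terms in the bracket are PC nulls, and the others are not. Summing over $c$ gives
$$
f_0+\sum_{|Y|=r}T_Y=\nu+\nu',\qquad T_Y=\sum_{c\subsetneq Y}(r-|c|-1)\,\pi_c\,g_c\,\lambda_{Y\setminus c},
$$
where $\nu$ collects the brackets and $\nu'$ the other terms. Thus
$$
f=\nu+\nu'+\sum_{|c|>r}\pi_cg_c+\sum_{|Y|=r}(\pi_Yg_Y-T_Y).
$$

It remains to decompose the last terms. Fix $Y$, and for $c\subsetneq Y$ put
$$
\tau_c=\prod_{i\in Y\setminus c}g_i(t),\qquad \omega_c=(r-|c|-1)\pi_c/\tau_c .
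$$
Assumption 1 says that $\sum_c\omega_c\le\pi_Y$. We have
$$
\pi_Yg_Y-T_Y=\Big(\pi_Y-\sum_c\omega_c\Big)g_Y+\sum_c\omega_c\,g_c\,\big(g_{Y\setminus c}-\tau_c\lambda_{Y\setminus c}\big).
$$
Expand $g_{Y\setminus c}$ using $g_i=g_i(t)\lambda_i+(g_i-g_i(t))_+$. One term of the expansion is $\tau_c\lambda_{Y\setminus c}$. Every other nonzero term is a product of nonnegative, nonincreasing, nonconstant functions. So $\pi_Yg_Y-T_Y$ is a nonnegative combination of regular types with non-null set $Y$. We have obtained a regular twin with null part $\nu$.

Since $a\ge1$, we have $\nu\ge f_0$. If $x_{(r)}\le t$, then for each $c$ at least $e$ indices $i\in I$ have $\lambda_i(x_i)=1$. Hence $q_A(x)=0$ unless $|A|\ge e$, and the bracket in (5) is at least $e$. This gives $\nu(x)\ge h(x)$. It follows that $\tilde\ell(P_j)\ge\mathbb E[W_j\mid P_j]$, and (3) completes the proof. ∎

### S1.2 Proof of Theorem 4.3

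The upper bound follows by applying (1) to each PC null type of the twin and summing.

For the lower bound, let $u=\gamma/d\le t$, $X_i=1\{P_i<u\}$ and $m=\sum_iX_i$. Condition on $C=c$ in the standard model. Let $p_i=\mathbb P(X_i=1)$, so that $p_i=G_i(u)$ for $i\in c$ and $p_i=u$ otherwise. Put
$$
\zeta=u\max_i\frac{1-G_i(u)}{G_i(u)} .
$$
By independence,
$$
\mathbb P(m=r-1,\,X_i=0)=\frac{1-p_i}{p_i}\,\mathbb P(m=r,\,X_i=1).
$$
The left sides sum over $i$ to $d\,\mathbb P(m=r-1)$. With $Z=\sum_{i\notin c}X_i$, we get
$$
\gamma\,\mathbb P(m=r-1)\le(1-u)\,\mathbb E[Z;\,m=r]+r\zeta\,\mathbb P(m=r).
$$

Let $Z'=\sum_{i\in c}(1-X_i)$. On $\{m=r\}$ we have $Z=r-|c|+Z'$, and hence $Z\le(r-|c|)_++ZZ'$. For $i\in c$ and $k\notin c$, independence gives
$$
(1-u)\,\mathbb P(m=r,\,X_k=1,\,X_i=0)\le\zeta\,\mathbb P(m=r,\,X_k=0,\,X_i=1).
$$
Summing over these pairs yields $(1-u)\mathbb E[ZZ';\,m=r]\le r(n-r)\zeta\,\mathbb P(m=r)$. Therefore
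$$
\gamma\,\mathbb P(m\ge r-1)\le\big\{(r-|c|)_++\gamma+rd\,\zeta\big\}\,\mathbb P(m\ge r).
$$
Moreover $\gamma+rd\,\zeta\le\varepsilon(\gamma)$. Averaging over $c$ gives
$$
\gamma\,\mathbb P(F<\gamma)\le\int_{\{x_{(r)}<u\}}h\ +\ \varepsilon(\gamma)\,\mathbb P(S<\gamma).
$$
Since $\nu\ge h$ on this region, the lower bound follows.

For the last claim, $\Gamma_M\to\gamma$ in probability in the twin too, because the data have the same law. The distribution functions of $S$, overall and among PC nulls, are continuous. By the Glivenko–Cantelli theorem, the FDP in the twin tends to $\tilde\Psi(\gamma)$ in probability, and hence in mean. Thus $\tilde\Psi(\gamma)\le\alpha$. ∎

### S1.3 Proof of Theorem 4.4

For $|Y|=r$, let $\theta_Y=\min\{1,\pi_Yg_Y/\Delta_Y\}$, with $\theta_Y=1$ where $\Delta_Y=0$. This is a function of $x_Y$, and $\theta_Y\Delta_Y=\min\{\pi_Yg_Y,\Delta_Y\}$.

Fix $c$ with $e=r-|c|\ge1$, and fix $A\subseteq[n]\setminus c$ with $|A|=e-1$. Put $T=c\cup A$ and $v=\max_{i\in A}x_i$, with $v=0$ if $A$ is empty. For $i\notin T$ define
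$$
k_i(z;x_T)=\begin{cases}(1-v)\,\theta_{T\cup\{i\}}(x_T,z), & z\le v,\\ 1,& z>v.\end{cases}
$$
Its integral $Z_i$ over $z$ lies in $[1-v,1]$. For $v<1$, the density $k_i/Z_i$ is that of a valid p-value. Indeed, it is at most one on $[0,v]$, and for $z>v$ the mass above $z$ is $(1-z)/Z_i\ge1-z$.

Now set
$$
\nu_{c,A}(x)=\pi_c\,g_c(x)\prod_{i\notin T}k_i(x_i;x_T),\qquad \nu=\sum_{c,A}\nu_{c,A}.
$$
Each $\nu_{c,A}$ is a mixture of types indexed by $x_T$, with mixing measure $\pi_cg_c\prod_iZ_i\,dx_T$. The type has non-null set $T$, point masses at $x_T$ in those studies, and null densities $k_i/Z_i$. Since $|T|=r-1$, it is a PC null.

We show that $\nu\le f$ almost everywhere. Take $x\in(0,1)^n$ with distinct coordinates, and fix $c$. Let $A_0$ index the $e-1$ smallest coordinates outside $c$. Then $\nu_{c,A_0}(x)=\pi_cg_c(x)$.

For $A\ne A_0$, choose $i\notin c\cup A$ with $x_i<v$, and put $Y=c\cup A\cup\{i\}$. All the factors $k$ are at most one, so $\nu_{c,A}(x)\le\pi_cg_c\theta_Y$. Given $c$ and $Y$, the set $A$ is determined by $i$, and $i$ cannot index the largest coordinate in $Y\setminus c$. So at most $e-1$ sets $A$ lead to the same $Y$. Hence
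$$
\nu\le f_0+\sum_{|Y|=r}\theta_Y\Delta_Y\le f_0+\sum_{|Y|=r}\pi_Yg_Y\le f .
$$
Represent $f-\nu$ as a mixture of point-mass types with non-null set $[n]$. This completes a twin with null part $\nu$.

For the lower bound, let $Y$ index the $r$ smallest coordinates of $x$, and let $c\subsetneq Y$. There are $e-1$ indices $i\in Y\setminus c$ other than that of its largest coordinate. For each of them, the set $A=Y\setminus(c\cup\{i\})$ differs from $A_0$ and has $x_i<v\le x_{(r)}$. All coordinates outside $Y$ exceed $v$, so
$$
\nu_{c,A}(x)=(1-v)\,\pi_cg_c\theta_Y .
$$
Adding these terms to those for $A_0$ gives $\nu\ge f_0+(1-x_{(r)})\theta_Y\Delta_Y$. Finally, if $r=n$, then $f_0+\theta_{[n]}\Delta_{[n]}=\min(f,h)$, which gives the last claim. ∎

### S1.4 Proof of Theorem 4.5

Fix a scenario, a set $Y$ with $|Y|\in\{r,r+1\}$, and $L\ge1$. Each feature $j$ with a true PC null has a null study $i(j)\in Y$. Represent $P_{i(j)j}$ as its quantile function evaluated at a uniform variable $U_j$. Validity gives $P_{i(j)j}\ge U_j$. Let the $U_j'$ be further independent uniform variables. Form $Z_j$ and $Z_j'$ from $(P_{ij})_{i\in Y}$ by replacing coordinate $i(j)$ with $U_j$ and $U_j'$, respectively.

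For a staircase $E$ of complexity $L$, let $V(E)$ and $V'(E)$ count the points $Z_j$ and $Z_j'$ in $E$. Since $E$ is a down-set, at most $V(E)$ true PC nulls have $(P_{ij})_{i\in Y}\in E$. Put $a=1/(L+1)$. We claim that
$$
\mathbb E\sup_E\,(1+a)^{V(E)}(1-a)^{V'(E)}\le(2M+1)^{nL}. \tag{6}
$$
Exchanging each pair $(Z_j,Z_j')$ independently with probability $1/2$ does not change the joint law. Condition on the points, of which there are at most $2M$. A staircase is specified by at most $nL$ thresholds, so the staircases pick out at most $(2M+1)^{nL}$ subsets of these points. For each subset, the average over exchanges is a product over $j$. The factor is $1-a^2$ if both points of the pair belong to the subset, and $1$ otherwise. Bounding the supremum by the sum over subsets proves (6).

Let
$$
W(E)=\sum_{j=1}^M\sum_{i\in Y}\int_0^11\{(P_{Y\setminus i,\,j},z)\in E\}\,dz .
$$
Given the p-values and the $U_j$, the mean of $V'(E)$ is at most $W(E)$. By Jensen's inequality, (6) remains true with $W(E)$ in place of $V'(E)$. By Markov's inequality, with probability at least $1-2^{-n-L}/M$, every $E$ satisfies
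$$
V(E)\log(1+a)\le W(E)\log\frac1{1-a}+nL\log(2M+1)+\log(2^{n+L}M).
$$
Here $\log(1+a)\ge1/(L+2)$ and $\log\{1/(1-a)\}\le1/L$. The last two terms total at most $3nL\log(2M+1)$. Therefore
$$
V(E)\le(1+2/L)\,W(E)+3nL(L+2)\log(2M+1).
$$

Take a union bound over $Y$ and $L$, and sum over $Y$. With probability at least $1-1/M$, every design of every complexity $L$ covers at most $B(D,L)$ true PC nulls. On this event, (4) gives $V\le\alpha R$. ∎

### S1.5 Proof of Theorem 4.6

We first make a reduction, and then prove the two directions. Replacing $t$ by a rational number in $[t,2t]$ preserves Assumption 2, so we take $t$ to be rational.

**PART I: Removing atypical features.**

Let $X=\{i:P_i\le t\}$, and define
$$
\mathcal B=\{K\ge r,\ X\ne C\}\ \cup\ \{K<r,\ |X\cup C|>r\}.
$$
The first event has probability at most $n\pi_*\max\{t,\,1-\min_iG_i(t)\}$. The second is empty if $r=n$. Otherwise its probability is at most $2^n\sum_{|c|<r}\pi_ct^{r+1-|c|}$. So $\mathbb P(\mathcal B)=o(\pi_*)$.

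Let $f_{\mathcal B}$ be the sub-density of $P$ on $\mathcal B$, and let $f_1=f-f_0$. Use the twin of Theorem 4.4. Note that
$$
f\ell^*=f_0+\min(f_1,\,h-f_0).
$$
Regarding $X$ as a function of $x$, there are three cases.

- If $|X|<r$, every $c$ with $|c|\ge r$ belongs to $\mathcal B$. So $f_1\le f_{\mathcal B}$.
- If $|X|>r$, every $c$ with $|c|<r$ belongs to $\mathcal B$. So $h-f_0\le rf_{\mathcal B}$.
- If $|X|=r$, every $c\not\subseteq X$ belongs to $\mathcal B$. So $f_1\le\pi_Xg_X+f_{\mathcal B}$ and $h-f_0\le\Delta_X+rf_{\mathcal B}$. Also $X$ indexes the $r$ smallest coordinates, and $x_{(r)}\le t$.

In each case $f\ell^*-\nu\le rf_{\mathcal B}+tf_1$. Hence
$$
\mathbb E\,(\ell^*-\tilde\ell)_+=o(\pi_*). \tag{7}
$$

For $|Y|=r$, define the following functions of $x_Y$:
$$
f^Y=\sum_{c\subseteq Y}\pi_cg_c,\qquad h^Y=\sum_{c\subsetneq Y}(r-|c|)\,\pi_cg_c .
$$
Let $\pi_>=\mathbb P(K>r)$. For $\kappa\in[0,1]$, put
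$$
\Phi(\kappa)=\mathbb E(\kappa-\ell^*)_+=\int(\kappa f-h)_+ .
$$
In $\kappa f-h=\sum_c\{\kappa-(r-|c|)_+\}\pi_cg_c$, the terms with $|c|<r$ are nonpositive. The terms that belong to $\mathcal B$ total at most $f_{\mathcal B}$. In the three cases above, the remaining terms total at most $0$, $\kappa\pi_Xg_X$ and $\kappa f^X-h^X$, respectively. Integrating gives
$$
\Phi(\kappa)\le\kappa\pi_>+\sum_{|Y|=r}\int_{(0,t]^Y}(\kappa f^Y-h^Y)_++\mathbb P(\mathcal B). \tag{8}
$$

**PART II: Proof of (a) and (c).**

Fix $a\in(0,1)$ and let $q=y(a)+\delta\pi_*$. We may assume that $q\le1$, since otherwise $R\ge Mq$ is impossible. Choose $\kappa,p\in[0,1]$ so that $\phi=1\{\ell^*<\kappa\}+p\,1\{\ell^*=\kappa\}$ has mean $q$. Because $q>y(a)$,
$$
aq<\mathbb E[\phi\ell^*]=\kappa q-\Phi(\kappa).
$$
On the event $R\ge Mq$, any procedure satisfies
$$
\frac1R\sum_j\varphi_j\tilde\ell(P_j)\ \ge\ \kappa-\frac1{Mq}\sum_{j}(\kappa-\ell^*(P_j))_+-\frac1{Mq}\sum_j(\ell^*-\tilde\ell)_+(P_j).
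$$
The first sum on the right has mean $M\Phi(\kappa)$ and variance at most $M\Phi(\kappa)\le Mq$, and $Mq\to\infty$. By (7), the second sum has mean $o(Mq)$. So the right side is at least $a-o_p(1)$.

In the twin, the left side is the conditional mean of the FDP given the data and any randomization. The conditional variance is at most $1/(4Mq)$. Therefore, for every $\eta>0$,
$$
\mathbb P_{\rm twin}(R\ge Mq,\ \mathrm{FDP}\le a-\eta)\to0 .
$$
The law of $R$ is the same in both populations, so
$$
\mathbb P(R\ge Mq)\le\mathbb P_{\rm twin}(\mathrm{FDP}>a-\eta)+o(1).
$$
Taking $a=\alpha+\delta$ and $\eta=\delta/2$ proves (a). For (c), Markov's inequality bounds the right side by $\alpha/(a-\eta)+o(1)$, and we let $\eta\downarrow0$.

**PART III: Proof of (b).**

It suffices to consider those $M$ for which $y(\alpha-\delta)\ge\delta\pi_*$. Choose $\phi$ with mean $q$ such that
$$
q\ge y(\alpha-\delta)-\delta\pi_*/2,\qquad \mathbb E[\phi\ell^*]\le(\alpha-\delta)q .
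$$
Since $(1-\alpha)q\le\mathbb E[\phi(1-\ell^*)]\le\mathbb E(1-\ell)=\pi_*$, we have
$$
\delta\pi_*/2\le q\le\pi_*/(1-\alpha).
$$
We show that $k=\lfloor Mq\rfloor$ satisfies (4) for a nonrandom design, with probability tending to one. As $M\pi_*\to\infty$, this proves (b).

*Step 1: an ideal region.* For a family $E=(E_Y)_{|Y|=r}$ of down-sets $E_Y\subseteq(0,t]^Y$, define
$$
\bar p(E)=\pi_>+\sum_Y\int_{E_Y}f^Y,\qquad \bar b(E)=\sum_Y\int_{E_Y}h^Y,\qquad Q(E)=(q-\bar p(E))_++\bar b(E).
$$
Let $\Omega_Y=\{x_Y\in(0,t]^Y:\pi_Yg_Y>0\}$, which is a down-set. Let $\kappa\in[0,1]$. Outside $\Omega_Y$ we have $\kappa f^Y-h^Y\le0$. On $\Omega_Y$,
$$
\kappa f^Y-h^Y=g_Y\Big[\kappa\pi_Y-\sum_{c\subsetneq Y}\frac{(r-|c|-\kappa)\,\pi_c}{g_{Y\setminus c}}\Big],
$$
and the bracket is nonincreasing in every coordinate. Hence the subsets
$$
E_Y^-(\kappa)=\{h^Y/f^Y<\kappa\},\qquad E_Y^+(\kappa)=\{h^Y/f^Y\le\kappa\}
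$$
of $\Omega_Y$ are down-sets. By (8), every family with $E_Y^-(\kappa)\subseteq E_Y\subseteq E_Y^+(\kappa)$ satisfies
$$
\kappa\bar p(E)-\bar b(E)\ge\Phi(\kappa)-\mathbb P(\mathcal B).
$$

We choose $\kappa$ and such a family $E$ as follows.

- If $\pi_>\ge q$, take $\kappa=0$ and every $E_Y$ empty.
- Otherwise, if $\bar p(E^+(1))\le q$, take $\kappa=1$ and $E=E^+(1)$.
- Otherwise, let $\kappa$ be the smallest value with $\bar p(E^+(\kappa))\ge q$. Then $\bar p(E^-(\kappa))\le q$. Along the down-sets $E_Y^-(\kappa)\cup\big(E_Y^+(\kappa)\cap(0,v]^Y\big)$, for $0\le v\le t$, the value of $\bar p$ changes continuously. Choose $v$ so that $\bar p(E)=q$.

In all three cases $(q-\bar p(E))_+=\kappa(q-\bar p(E))$. Since $\mathbb E[\phi(\kappa-\ell^*)]\le\Phi(\kappa)$, we obtain
$$
Q(E)\le\kappa q-\Phi(\kappa)+\mathbb P(\mathcal B)\le(\alpha-\delta)q+o(\pi_*). \tag{9}
$$

*Step 2: approximation by staircases.* Fix an integer $J$ and put $L=J^r$. Cut axis $i$ into $J$ intervals, open on the left and with rational endpoints, each of $G_i$-mass at most $2/J$. For $|Y|=r$, let $D_Y$ be the union of the boxes whose upper corners are grid points in $E_Y$. Apart from points with a zero coordinate, $D_Y\subseteq E_Y$.

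If a grid cell meets $E_Y\setminus D_Y$, its upper corner lies outside $E_Y$. No later cell on the same diagonal can then meet $E_Y$. There are at most $rJ^{r-1}$ diagonals, so
$$
\int_{E_Y\setminus D_Y}g_Y\le rJ^{r-1}(2/J)^r=r2^r/J .
$$
Since $f^Y-h^Y\le\pi_Yg_Y$, it follows that
$$
Q(D)\le Q(E)+r2^r\pi_*/J,\qquad \bar b(D)\le\bar b(E)\le q+o(\pi_*). \tag{10}
$$
Complete the design by setting $D_Y=[0,t]^Y$ for $|Y|=r+1$.

*Step 3: the expected counts.* The number $\bar p(D)$ is the sum of the probabilities of the events $\{K>r\}$ and $\{C\subseteq Y,\ P_Y\in D_Y\}$ for $|Y|=r$. Outside $\mathcal B$, the first event implies $|X|>r$, and the event for $Y$ implies $X=Y$. So outside $\mathcal B$ these events are disjoint, and each implies that the feature is covered. Conversely, a covered feature outside $\mathcal B$ belongs to one of them. Thus
$$
\mathbb P(\text{covered})=\bar p(D)+o(\pi_*).
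$$
This is $O(\pi_*)$, because $\bar p(D)\le\pi_*+\bar b(D)$.

Next consider the term $(Y,i)$ of $w_D(P)$, given $C=c$. If $i\notin c$, its mean is $\mathbb P(P_Y\in D_Y\mid C=c)$. If $i\in c$, the section of $D_Y$ in direction $i$ is empty or an interval $[0,z]$ with $z\le t$. Concavity of $G_i$ gives $z\le\xi G_i(z)$, where $\xi=t/\min_iG_i(t)\to0$. The mean is then at most $\xi\,\mathbb P(P_Y\in D_Y\mid C=c)$. Therefore
$$
\mathbb Ew_D(P)\le\sum_Y\mathbb E\big[(|Y\setminus C|+n\xi)\,1\{P_Y\in D_Y\}\big].
$$
The contribution of $\mathcal B$ is $o(\pi_*)$. Outside $\mathcal B$, suppose that $P_Y\in D_Y$, so that $Y\subseteq X$. If $K\ge r$, then $Y\subseteq C$ and $|Y\setminus C|=0$. If $K<r$, then $|Y|=r$ and $C\subseteq Y$, so $|Y\setminus C|=r-K\ge1$. Hence
$$
\mathbb Ew_D(P)\le(1+n\xi)\,\bar b(D)+n2^n\xi\pi_*+o(\pi_*)=\bar b(D)+o(\pi_*).
$$

*Step 4: conclusion.* Both $N(D)$ and $\sum_jw_D(P_j)$ are sums of bounded, nonnegative, independent variables with total mean $O(M\pi_*)$. By Chebyshev's inequality, they differ from their means by $o_p(M\pi_*)$. For fixed $J$, the additive term in $B(D,L)$ is $O(\log M)=o(M\pi_*)$. Using (9), (10) and $\pi_*\le2q/\delta$, we obtain
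$$
\frac{B(D,L)+(k-N(D))_+}{Mq}\le\alpha-\delta+\frac{r2^{r+1}}{\delta J}+\frac2{J^r}+o_p(1).
$$
Choose $J$, depending only on $r$ and $\delta$, so that the two fractions total at most $\delta/2$. Since $k/(Mq)\to1$, inequality (4) holds with probability tending to one. ∎
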